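\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\D}{\mathcal D}
\newcommand{\obs}{\operatorname{obs}}

\begin{document}

\title{Double Robustness with a Single Outcome Model:\\
A Classification of Pattern Graphs for Categorical Non-monotone Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a pattern graph, imputing from one joint outcome model avoids conflicts among pattern-specific regressions. We determine when such a model can also provide double robustness. The outcome model may describe any parameter that is variation independent of the response mechanism, and it must serve all means at once. For categorical data, we prove that double robustness is possible if and only if the graph belongs to an explicit class, which we call ladders. If all response patterns occur, only the complete-case graph qualifies. A model for the complete-data distribution itself works only for the graph that encodes monotone missingness at random. We also characterize, in every graph, the sets of odds that can be protected against misspecification when the other odds are correct. For ladders we construct a doubly robust fractional imputation estimator, which applies to continuous data as well. For other graphs, once a continuous covariate is added, there are working models over whose union no estimator of the cell probabilities is uniformly consistent. Two further results concern categorical models beyond pattern graphs. The no self-censoring model, with at least two variables and all patterns present, is not doubly robust. A smooth saturated model is doubly robust for the joint law of data and response indicators if its mechanisms are the normalized elements of a linear space of matching dimension, and only if this holds locally almost everywhere.
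\end{abstract}

\section{Introduction}\label{sec:intro}

When several variables can be missing in arbitrary combinations, the distribution of the complete data is identified only under a restriction on the response mechanism. Much of the literature uses \emph{saturated} restrictions, which achieve identification without constraining the observed data \cite{robins1997}. Examples are missingness at random (MAR) \cite{gill1997}, the complete-case restriction \cite{little1993,tws2018}, and no self-censoring \cite{shpitser2016,sadinle2017}. The pattern graphs of Chen \cite{chen2022} provide a large family of them, one for each choice of the patterns from which an incomplete pattern borrows its missing values; see also \cite{suen2026}.

Estimation usually requires a working model for the mechanism or for the outcomes. A \emph{doubly robust} estimator uses both and is consistent if either is correct \cite{srr1999,rr2001}. The two models give two separate chances of being right only if their parameters are variation independent, so that specifying one does not restrict the other \cite{rr2001,tws2018}.

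Such estimators are known under MAR, where the outcome model describes the complete-data distribution \cite{rrv2000,tsiatis2006}. Tchetgen Tchetgen, Wang and Sun \cite{tws2018} obtained one under the complete-case restriction by modeling a different object, the distribution among complete cases. For general pattern graphs, Chen \cite{chen2022} derived robustness properties of an augmented estimator built from pattern-specific regressions, which can be uncongenial. Under no self-censoring, Malinsky, Shpitser and Tchetgen Tchetgen \cite{malinsky2022} obtained double robustness provided that an odds ratio function is correct, and observed that the efficient estimator appears not to be doubly robust.

A second line of work asks when doubly robust estimators exist. Robins and Rotnitzky \cite{rr2001} gave a necessary condition. Ying \cite{ying2024} gave a necessary and sufficient one, and showed that convexity of the two submodels is sufficient. These conditions apply to a \emph{given} parametrization. When they fail, some other choice of outcome model may still succeed.

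Cho, Kim and Berg \cite{cho2026} recently combined pattern graphs with fractional imputation (FI) \cite{kim2011} from a single model for the complete data. One imputed data set then serves every target, but their consistency result assumes that both working models are correct. They suggested augmenting FI by inverse probability weighting as a route to robustness.

In this paper we find the graphs for which a single outcome model, of any kind, can give double robustness. For categorical data they are exactly the \emph{ladders} of Definition~\ref{def:ladder} (Theorem~\ref{thm:ladder}). For a ladder, the distribution to model is that of the data in the lowest parent set. The complete-data distribution can take its place only in the monotone MAR graph. For an arbitrary graph, a criterion on directed paths identifies the sets of odds that can be protected when the others are correct (Theorem~\ref{thm:sets}). We then treat other categorical models. Theorem~\ref{thm:linear} gives a local characterization of the smooth saturated models that are doubly robust for the joint law of data and response indicators. Theorem~\ref{thm:nsc} rules out the no self-censoring model with all patterns present. Theorem~\ref{thm:minimax} extends the negative results for pattern graphs from unbiased estimating functions to arbitrary estimators, in the sense of uniform consistency with a continuous covariate. It does the same for the other models under a continuity condition.

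The impossibility proofs for pattern graphs assume no regularity of the outcome parameter. They do require that the same outcome model serve every mean, as an imputation model is meant to. They do not exclude regression models designed for one particular mean.

Section~\ref{sec:setup} reviews pattern graphs and defines double robustness. Section~\ref{sec:proposed} presents the estimator for ladders, and Section~\ref{sec:theory} states the classification results. Section~\ref{sec:examples} gives guidelines and examples, and Section~\ref{sec:conclusion} discusses what remains open. Proofs are in the appendices.

\section{Review of Pattern Graphs and Double Robustness}\label{sec:setup}

\subsection{Pattern graph models}

Let $Y=(Y_1,\ldots,Y_p)$ take values in $\Omega=\Omega_1\times\cdots\times\Omega_p$. The response pattern $\Delta$ takes values in $\D\subset\{0,1\}^p$, with $\Delta_j=1$ if $Y_j$ is recorded. We assume that $\D$ contains the complete pattern $\one$ and that $\D^*=\D\setminus\{\one\}$ is nonempty. Patterns are ordered coordinatewise. The subvector recorded under pattern $r$ is $y_r$, and the data are independent copies of $Z=(\Delta,Y_\Delta)$. The \emph{full law} is
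\[
q_r(y)=f(y)\pi_r(y),
\]
where $f$ is the density of $Y$ and $\pi_r(y)=\Prb(\Delta=r\mid Y=y)$ is the \emph{mechanism}. Both are strictly positive throughout. The target is $\zeta=\E h(Y)$. A set used as a subscript denotes a sum, as in $q_B=\sum_{r\in B}q_r$.

A regular pattern graph \cite{chen2022} assigns to each $r\in\D^*$ a nonempty set $P_r\subset\D$ of parents, all strictly larger than $r$. Edges point from parents to children. The model is
\begin{equation}\label{eq:graph}
q_r(y)=O_r(y_r)\,q_{P_r}(y),\qquad r\in\D^*,
\end{equation}
where the \emph{odds} $O_r$ are arbitrary positive functions. Define polynomials in variables $(z_r)_{r\in\D^*}$ by
\[
C_\one=1,\qquad C_r=z_rC_{P_r}.
\]
Thus $C_r$ is the sum, over directed paths from $\one$ to $r$, of the product of the variables along the path. Substituting $z_t=O_t(y_t)$ gives $C_r=\pi_r(y)/\pi_\one(y)$, so the odds and the mechanism determine each other. The \emph{imputation distribution} $e_r(y)$ is the conditional density of $Y$ given $Y_r=y_r$ and $\Delta=r$. By \eqref{eq:graph}, conditioning on $\Delta\in P_r$ instead gives the same density.

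\subsection{Double robustness and augmented estimators}

Let $\Pi$ be a set of mechanisms, and consider all full laws $f\pi$ with $\pi\in\Pi$ and $f$ unrestricted.

\begin{definition}\label{def:dr}
An \emph{outcome parameter} is a function $\kappa$ of the full law such that every value of $\kappa$ occurs together with every $\pi\in\Pi$. The model $\Pi$ is \emph{doubly robust with} $\kappa$ if, for every value $k$ of $\kappa$, every $\pi^\circ\in\Pi$ and every function $h$ of $Y$, there is a function $U$ of $Z$ such that
\begin{equation}\label{eq:dr}
\E_qU=\E_qh\quad\text{whenever $\kappa(q)=k$ or $q$ has mechanism $\pi^\circ$.}
\end{equation}
It is \emph{doubly robust} if this holds with some outcome parameter. We add the words \emph{for the full law} if \eqref{eq:dr} is required for all functions $h$ of $(Y,\Delta)$.
\end{definition}

Here $k$ and $\pi^\circ$ stand for the limits of the two fitted working models. The density $f$ is an outcome parameter, and so is the density of $Y$ given $\Delta\in B$ for any nonempty $B\subset\D$. We apply the definition to finite $\Omega$. It places no smoothness or measurability condition on $\kappa$.

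For working odds $O^\circ$, define weights recursively, starting from the patterns without children:
\[
w_r^\circ(y_r)=1+\sum_{t:\,r\in P_t}O_t^\circ(y_t)w_t^\circ(y_t),\qquad r\in\D .
\]
Given functions $m_r(y_r)$ for $r\in\D^*$, and $m_\one=h$, put
\begin{equation}\label{eq:U}
U=w_\Delta^\circ m_\Delta-\sum_{t:\,\Delta\in P_t}O_t^\circ w_t^\circ m_t .
\end{equation}
This is an augmented inverse probability weighted function of the kind studied in \cite{chen2022}, written in a form whose bias is easy to compute.

\begin{lemma}\label{lem:bias}
If $q$ satisfies \eqref{eq:graph} with odds $O$, and the functions $h$, $w_r^\circ(m_r-h)$ and $O_r^\circ w_r^\circ(m_r-h)$ are integrable, then
\begin{equation}\label{eq:bias}
\E_qU-\E_qh=\sum_{r\in\D^*}\E_q\bigl[\I(\Delta\in P_r)\,w_r^\circ\,(O_r-O_r^\circ)\,(m_r-e_rh)\bigr],
\end{equation}
where $(e_rh)(y_r)$ is the mean of $h$ under the imputation distribution of $q$. For finite $\Omega$, every function of $Z$ that is unbiased for $\E h(Y)$ under all laws with odds $O^\circ$ has the form \eqref{eq:U}.
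\end{lemma}

\section{Proposed Method for Ladder Graphs}\label{sec:proposed}

In this section the variables may be continuous, and densities are taken with respect to a product measure.

\subsection{Ladders and their reference distribution}

\begin{definition}\label{def:ladder}
A pattern graph is a \emph{ladder} if there are patterns $\one=s_0>s_1>\cdots>s_J$, with $J\ge0$, and sets $B_0,\ldots,B_J$ such that:
\begin{itemize}
\item[(i)] every pattern in $\D$ is comparable with every $s_j$, and some pattern lies below $s_J$;
\item[(ii)] $B_0=\{\one\}$, and for $j\ge1$ either $B_j=\{s_j\}$ or $B_j=B_{j-1}\cup\{s_j\}$;
\item[(iii)] each $r\in\D^*$ has $P_r=B_j$, where $j$ is the largest index with $r<s_j$.
\end{itemize}
\end{definition}

We call the index in (iii) the \emph{layer} of $r$. The case $J=0$ is the star graph, which encodes the complete-case restriction. For monotone patterns, the ladders include the neighboring-case restriction \cite{thijs2002} and the available-case restriction, which is MAR \cite{molenberghs1998}. For a non-monotone example with $J=1$, let $1110$, $1101$ and $1100$ have the parent $1111$, and let $1000$ and $0100$ have the parent set $\{1111,1100\}$.

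The \emph{reference distribution} $\mu$ of a ladder is the density of $Y$ given $\Delta\in B_J$. By (ii), the ratio $q_{B_j}/q_{B_{j-1}}$ is either $O_{s_j}$ or $1+O_{s_j}$. Hence
\begin{equation}\label{eq:ref}
q_{B_j}(y)/\mu(y)\ \text{ depends only on } y_{s_{j+1}},\qquad 0\le j<J .
\end{equation}
A pattern $r$ in layer $j<J$ satisfies $r\ge s_{j+1}$, and a pattern in layer $J$ has parent set $B_J$. Therefore, whatever the odds,
\begin{equation}\label{eq:common}
e_r(y)=\mu(y\mid y_r),\qquad r\in\D^* .
\end{equation}

\subsection{Estimation procedure}

Let $s_{J+1}$ indicate the variables, if any, that are recorded under every pattern. Choose working models $O_r(y_r;\phi)$ and $\mu(y\mid y_{s_{J+1}};\theta)$, and write $\eta=(\phi,\theta)$.

\begin{enumerate}
\item Estimate $\phi$ by binary regression of each pattern against its pooled parents, as in \cite{chen2022,cho2026}.
\item Estimate $\theta$ by maximizing
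\begin{equation}\label{eq:lik}
\sum_{i=1}^n\sum_{j=0}^J\I(\Delta_i\in B_j)\log\mu(y_{i,s_j}\mid y_{i,s_{j+1}};\theta).
\end{equation}
\item Compute $\hat\zeta=n^{-1}\sum_iU(Z_i;\hat\eta)$. Here $U(Z;\eta)$ is \eqref{eq:U} with $O_r^\circ=O_r(\cdot;\phi)$ and with $m_r$ the conditional mean of $h$ given $y_r$ under $\mu(\cdot;\theta)$.
\end{enumerate}

Every pattern in $B_j$ records $y_{s_j}$, so \eqref{eq:lik} uses only observed values. By \eqref{eq:ref}, each of its $J+1$ terms is a valid conditional log-likelihood. When the outcome model is correct, the true $\theta$ therefore maximizes the expected criterion, regardless of the odds model. In Step 3, each unit is replaced by a combination of imputation distributions whose weights sum to one and do not depend on $h$. The procedure is thus FI with signed fractional weights. We assume that the conditional means are evaluated exactly.

\begin{proposition}[Double robustness for ladders]\label{prop:can}
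Suppose that the data follow a ladder, and that for some $\eta^*$,
\[
\hat\eta-\eta^*=n^{-1}\sum_{i=1}^na(Z_i)+o_p(n^{-1/2}),
\]
where $a$ has mean zero and finite variance. Suppose that near $\eta^*$ the integrability conditions of Lemma~\ref{lem:bias} hold and $U$ is continuously differentiable in $\eta$, with gradient dominated by an integrable function. Let $\E U(Z;\eta^*)^2<\infty$. If either $O(\cdot;\phi^*)$ or $\mu(\cdot;\theta^*)$ is correct, then
\[
\sqrt n(\hat\zeta-\zeta)=n^{-1/2}\sum_{i=1}^n\{U(Z_i;\eta^*)-\zeta+d^\top a(Z_i)\}+o_p(1),
\qquad d=\E\nabla_\eta U(Z;\eta^*).
\]
If both are correct, then $d=0$.
\end{proposition}

\section{Theoretical Properties}\label{sec:theory}

From now on each $\Omega_j$ is finite and has at least two elements. An \emph{open box} of odds is a set in which each value $O_r(b)$ under consideration ranges independently over a nonempty open interval of positive numbers.

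\subsection{Classification of pattern graphs}

\begin{theorem}[Doubly robust graphs]\label{thm:ladder}
Consider a regular pattern graph model on a finite sample space.
\begin{itemize}
\item[(i)] The model is doubly robust if and only if the graph is a ladder. If it is not a ladder, no open box of odds is doubly robust.
\item[(ii)] The model is doubly robust with $\kappa=f$ if and only if $\D$ is totally ordered and every incomplete pattern has all larger patterns as parents.
\end{itemize}
\end{theorem}

If $\D=\{0,1\}^p$, only $\one$ and the empty pattern $\zero$ are comparable with all patterns. The star is then the only doubly robust graph. If $\D$ is monotone with $K$ incomplete patterns, $3^{K-1}$ of the $\prod_{i=1}^K(2^i-1)$ graphs are ladders. Indeed, the parent set of the pattern just below $r\in\D^*$ must be $P_r$, $\{r\}$ or $P_r\cup\{r\}$.

For other graphs one can ask for partial protection. Let $A\subset\D^*$ be the set of patterns whose odds may be misspecified, and treat the remaining odds as known. For $r,s\in\D^*$, define the \emph{path share}
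\[
\rho_{rs}=\frac{\partial\log C_r}{\partial\log z_s}.
\]
This is the fraction of the total weight of paths from $\one$ to $r$ that passes through $s$. It equals one if $r=s$, is positive if $r$ is a descendant of $s$, and is zero otherwise. Consider the following condition on $A$.

\begin{itemize}
\item[(G)] For each $s\in A$, the shares $\rho_{rs}$ with $r\in A$ and $r\not\ge s$ all equal one rational function $\rho_s$, and $\rho_s$ involves only variables $z_t$ with $t\le s$.
\end{itemize}
We set $\rho_s=0$ if there is no such $r$.

\begin{theorem}[Sets of odds that can be protected]\label{thm:sets}
Let $A\subset\D^*$ be nonempty, and fix the odds outside $A$.
\begin{itemize}
\item[(i)] If (G) holds, the model with unrestricted odds in $A$ is doubly robust. One may take $\kappa$ to be the density of $Y$ given $\Delta\in P_{r^*}$, for a pattern $r^*\in A$ chosen from the graph.
\item[(ii)] If (G) fails, then for almost every value of the fixed odds, no open box of odds in $A$ is doubly robust.
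\end{itemize}
\end{theorem}

For example, (G) holds whenever no directed path joins two members of $A$. Both theorems rest on the next result.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let the odds in $A$ range over an open box, with the others fixed. The model is doubly robust with an outcome parameter $\kappa$ if and only if $\kappa$ determines the imputation distributions $e_r$, $r\in A$.
\end{proposition}

Sufficiency is immediate from \eqref{eq:bias}. The substance is that the terms of \eqref{eq:bias} cannot be made to cancel one another by any choice of $\kappa$. Together with Theorem~\ref{thm:ladder}, the proposition also shows that outside the ladders the family $(e_r)_{r\in\D^*}$ is not variation independent of the odds. This form of uncongeniality is a property of the graph, and no parametrization removes it.

\subsection{Other saturated models}

Let $\obs$ be the linear map that sends a function on $\Omega\times\D$ to a function of the observed record by summing over the unrecorded coordinates. Consider $\Pi=\{\pi^\phi:\phi\in\Phi\}$, where $\Phi\subset\R^N$ is open and $\pi^\phi$ is smooth, that is, infinitely differentiable, in $\phi$. We call $\Pi$ \emph{regular saturated} if
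\[
(f,\phi)\longmapsto\obs(f\pi^\phi)
\]
is a diffeomorphism from $(0,\infty)^\Omega\times\Phi$ onto an open set of functions of the observed record. Pattern graphs have this property, because \eqref{eq:graph} can be solved recursively for the odds.

Call $\Pi$ a \emph{linear ratio model} if there are an $(N+1)$-dimensional linear space $\mathcal L$ of functions on $\Omega\times\D$ and positive elements $\ell^\phi\in\mathcal L$, smooth in $\phi$, such that
\[
\pi_r^\phi(y)=\ell_r^\phi(y)/\ell_\D^\phi(y).
\]

\begin{theorem}[Regular saturated models]\label{thm:linear}
Let $\Pi$ be regular saturated.
\begin{itemize}
\item[(i)] If $\Pi$ is a linear ratio model, it is doubly robust for the full law, with $\kappa$ the density proportional to $f/\ell_\D^\phi$.
\item[(ii)] If $\Pi$ is doubly robust for the full law, with any outcome parameter, then almost every $\phi\in\Phi$ has a neighborhood on which $\Pi$ is a linear ratio model.
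\end{itemize}
\end{theorem}

Part (i) is an instance of the principle that convexity yields double robustness \cite{rrv2000,ying2024}. Part (ii) is a converse that holds over all parametrizations.

As an illustration, fix constants $\lambda_r\ge0$ and take
\begin{equation}\label{eq:lambda}
\ell_r=a_r(y_r)\quad(r\in\D^*),\qquad \ell_\one=1-\sum_{r\in\D^*}\lambda_ra_r(y_r),
\end{equation}
where $\phi=(a_r)$ ranges over the values that make $\ell$ positive. This gives the complete-case restriction when all $\lambda_r=0$ and non-monotone MAR when all $\lambda_r=1$. Each member of the family is a regular saturated linear ratio model (Appendix~\ref{app:other}). The two classical cases are therefore joined by a continuum of doubly robust restrictions.

The no self-censoring model requires $Y_j$ and $\Delta_j$ to be independent given all other variables and indicators. When $\D=\{0,1\}^p$, it has the log-linear representation \cite{shpitser2016,sadinle2017}
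\begin{equation}\label{eq:nsc}
\pi_r(y)/\pi_\one(y)=\prod_{t:\,r\le t<\one}O_t(y_t),
\end{equation}
with arbitrary positive functions $O_t$. Here the failure of double robustness already occurs for means of functions of $Y$.

\begin{theorem}[No self-censoring]\label{thm:nsc}
If $p\ge2$ and $\D=\{0,1\}^p$, the model \eqref{eq:nsc} is not doubly robust, even when the $O_t$ are confined to an open box.
\end{theorem}

\subsection{A lower bound for arbitrary estimators}

On a fixed finite space, the saturated plug-in estimator is always consistent. Working models become necessary when rich covariates are present. We now show that Definition~\ref{def:dr} describes what is achievable in that situation.

Let $X$ be an always observed covariate, uniform on $[0,1]$. Given $X=x$, let $(Y,\Delta)$ have a law $q^x$ whose mechanism lies in $\Pi$, with $x\mapsto q^x$ a step function. Let $\mathcal Q(k,\pi^\circ)$ consist of those distributions for which either $\kappa(q^x)=k$ for all $x$, or $q^x$ has mechanism $\pi^\circ$ for all $x$. The analyst is given $k$ and $\pi^\circ$ and knows that at least one of them is exactly right.

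\begin{theorem}[Root-$n$ estimation or no uniform consistency]\label{thm:minimax}
Let $\kappa$ be an outcome parameter for $\Pi$, let $k$ be one of its values, and let $\pi^\circ\in\Pi$. Assume one of the following:
\begin{itemize}
\item[(a)] $\Pi$ is a pattern graph model in which the odds in a set $A$ range over an open box and the others are fixed;
\item[(b)] $\Pi$ is regular saturated, and laws with $\kappa=k$ and mechanism $\pi^\phi$ can be chosen continuously in $\phi$.
\end{itemize}
Let $\zeta=\E h(Y,\Delta)$. If some $U$ satisfies \eqref{eq:dr}, its sample mean has mean squared error $O(n^{-1})$ uniformly over $\mathcal Q(k,\pi^\circ)$. Otherwise there is $c>0$ such that, for every $n$ and every estimator $\hat\zeta$,
\[
\sup_{Q\in\mathcal Q(k,\pi^\circ)}Q^n\bigl(|\hat\zeta-\zeta(Q)|\ge c\bigr)\ge\tfrac12 .
\]
\end{theorem}

The proof of necessity in Theorem~\ref{thm:ladder}(i) uses only one value of $\kappa$ and only indicator functions $h$. Hence, if the graph is not a ladder, then for every $\kappa$ and every $k$ the lower bound holds for some working odds and some cell probability. This remains true when all odds lie in an arbitrarily small box, so the failure is not caused by weak positivity. The last step of the proof uses the mixture argument of Robins and Ritov \cite{ritov1997}.

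\section{Implementation and Examples}\label{sec:examples}

\subsection{Practical guidelines}

The graph is an identifying assumption and should be chosen on substantive grounds. Once it is chosen, the results suggest the following steps.
\begin{enumerate}
\item \textbf{Check for a ladder.} List the patterns that have children. Verify that each is comparable with every pattern, and then inspect the parent sets.
\item \textbf{For a ladder, model the reference distribution.} Fit it by \eqref{eq:lik}, which does not use the fitted odds.
\item \textbf{Otherwise, choose the odds to protect.} Select a set $A$ that satisfies (G). Model the remaining odds flexibly, since the guarantee requires them to be correct.
\end{enumerate}

\subsection{Two incomplete variables}

The main simulation study and the myocardial infarction analysis in \cite{cho2026} each have one complete and two incomplete binary variables. Omitting the indicator of the complete variable, the patterns are $11$, $10$, $01$ and $00$, and a graph is determined by $P_{00}$. Table~\ref{tab:two} lists the consequences of Theorem~\ref{thm:sets}. The primary graph in that data analysis is the star, for which the complete-case distribution gives full double robustness and $f$ does not. The simulation study uses $P_{00}=\{10,01\}$, for which no outcome parameter does.

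\begin{table}[ht]
\centering
\caption{Maximal sets satisfying (G) for the seven graphs on $\{11,10,01,00\}$.}\label{tab:two}
\begin{tabular}{ll}
\toprule
Parent set $P_{00}$ & Maximal sets of odds that can be protected\\
\midrule
$\{11\}$ & $\{10,01,00\}$\\
$\{10\}$, $\{01\}$, $\{11,10\}$ or $\{11,01\}$ & $\{10,01\}$, $\{10,00\}$, $\{01,00\}$\\
$\{10,01\}$ or $\{11,10,01\}$ & $\{10,01\}$, $\{00\}$\\
\bottomrule
\end{tabular}
\end{table}

A small example shows the obstruction. Take $P_{00}=\{10,01\}$, and let the complete cases be uniform on $\{0,1\}^2$ in each of two types of covariate strata, with $O_{01}\equiv1$ in both. The first type has probability $10/17$, with $O_{10}(0)=1$, $O_{10}(1)=3$ and $O_{00}=2$. The second has probability $7/17$, with $O_{10}(0)=3$, $O_{10}(1)=1$ and $O_{00}=1$. Then $\Prb(Y_1=1)=9/17$. The pooled observed law, however, is the one produced by a uniform $f$ and constant odds $(O_{10},O_{01},O_{00})=(2,1,3/2)$, under which $\Prb(Y_1=1)=1/2$. An analyst who uses these constant odds and a uniform complete-case model has a correct working model in both situations. If the two types of strata are finely interspersed, the sample cannot distinguish them.

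\section{Concluding Remarks}\label{sec:conclusion}

For categorical data, a single outcome model can protect all the odds of a pattern graph exactly when the graph is a ladder. In that case the imputation distributions are conditionals of one reference distribution, which can be fitted without the odds. For other graphs, condition (G) describes the protection that remains.

Three limitations should be kept in mind. The necessity results are proved for finite sample spaces, although the estimator of Section~\ref{sec:proposed} applies more generally. Theorem~\ref{thm:linear} concerns the full law, and we have corresponding results for the distribution of $Y$ alone only for pattern graphs and no self-censoring. Finally, we have not classified the pairs consisting of a graph and a single mean for which a target-specific outcome model gives double robustness.

\appendix
\section{Proofs of Lemma~\ref{lem:bias} and Proposition~\ref{prop:can}}

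\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Allow $m_\one$ to be arbitrary for the moment. The coefficients of the $m$'s in \eqref{eq:U} sum to one. Subtracting $h$ and collecting terms therefore gives
\begin{equation}\label{eq:collect}
U-h=\I(\Delta=\one)w_\one^\circ(m_\one-h)+\sum_{r\in\D^*}w_r^\circ(m_r-h)\{\I(\Delta=r)-O_r^\circ\I(\Delta\in P_r)\}.
\end{equation}
Given $Y$, the expression in braces has mean $(O_r-O_r^\circ)\pi_{P_r}$. Setting $m_\one=h$ and conditioning on $Y_r$ and $\Delta\in P_r$ yields \eqref{eq:bias}.

Every function of $Z$ can be written as \eqref{eq:U} for some $(m_r)_{r\in\D}$: since $w_r^\circ>0$, we can solve for $m_r$ after solving for the children of $r$. Under the odds $O^\circ$, \eqref{eq:collect} gives $\E(U-h\mid Y)=\pi_\one^\circ w_\one^\circ(m_\one-h)$. Unbiasedness for all $f$ forces $m_\one=h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:can}]
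If the odds are correct, every term of \eqref{eq:bias} vanishes. If the outcome model is correct, then $m_r=e_rh$ by \eqref{eq:common}, and again every term vanishes. Hence $\E U(Z;\eta^*)=\zeta$. The mean value theorem and a uniform law of large numbers for the dominated continuous gradient give
\[
\hat\zeta=n^{-1}\sum_iU(Z_i;\eta^*)+\{d+o_p(1)\}^\top(\hat\eta-\eta^*),
\]
which proves the expansion. If both models are correct, then $\E U(Z;\phi,\theta^*)=\E U(Z;\phi^*,\theta)=\zeta$ for all nearby $\phi$ and $\theta$. Differentiating under the expectation gives $d=0$.
\end{proof}

\section{Proofs of the Classification of Pattern Graphs}

Let $L_r$ be the space of functions on $\Omega$ that depend only on $y_r$.

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
If $\kappa$ determines $(e_r)_{r\in A}$, take $m_r=e_rh$ for $r\in A$ and $m_r=0$ for $r\in\D^*\setminus A$. Then \eqref{eq:bias} gives \eqref{eq:dr}.

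For the converse, fix a value $k$. For each $O$ in the box, choose any law $q^O$ with odds $O$ and $\kappa=k$, and let $e_r^O$ be its imputation distributions. A \emph{cell} is a pair $(r,b)$, where $r\in A$ and $b$ is a value of $y_r$; it indexes the coordinate $O_r(b)$ of the box. By Lemma~\ref{lem:bias}, the function $U$ for $(k,O^\circ,h)$ has the form \eqref{eq:U}, with functions that we denote by $m_r^{O^\circ}$.

\emph{Step 1: the functions $m_r$ are forced.} If $O$ differs from $O^\circ$ in exactly one cell $(r,b)$, then \eqref{eq:bias} has a single term, and so $m_r^{O^\circ}(b)=(e_r^Oh)(b)$. Take three distinct points $O^\circ,O',O''$ that differ only in this cell. Applying the last identity three times gives
\[
m_r^{O^\circ}(b)=(e_r^{O'}h)(b)=m_r^{O''}(b)=(e_r^{O^\circ}h)(b).
\]
Now let $h$ be the indicator of a point $y$. Then \eqref{eq:bias} becomes
\begin{equation}\label{eq:key}
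\sum_{r\in A}c_r\,\{O_r(y_r)-O_r^\circ(y_r)\}\{e_r^{O^\circ}(y)-e_r^O(y)\}=0
\end{equation}
for all $y$, $O$ and $O^\circ$, where $c_r=w_r^\circ(y_r)\Prb_{q^O}(Y_r=y_r,\Delta\in P_r)>0$.

In the remaining steps, $O'$ differs from $O$ only in a cell $(s,b)$. We show that $e_r^{O'}=e_r^O$ for every $r\in A$.

\emph{Step 2: points with $y_s\ne b$, and the case $r=s$.} Let $y_s\ne b$, and obtain $O''$ from $O'$ by changing the cell $(r,y_r)$. At the point $y$, identity \eqref{eq:key} reduces to its $r$th term for each of the pairs $(O'',O')$ and $(O'',O)$. Therefore
\begin{equation}\label{eq:three}
e_r^{O'}(y)=e_r^{O''}(y)=e_r^O(y).
\end{equation}
If $y_s=b$, then \eqref{eq:key} for $(O',O)$ gives $e_s^{O'}(y)=e_s^O(y)$ directly. Thus $e_s^{O'}=e_s^O$ everywhere.

\emph{Step 3: $r\ne s$ is not a descendant of $s$.} The distribution $e_s$ is the conditional of $q_\one C_{P_s}$ given $y_s$, and $C_{P_s}$ does not involve $O_s$. By Step 2, $q_\one^{O'}/q_\one^O$ is therefore a function of $y_s$. Since $C_{P_r}$ does not involve $O_s$ either, $e_r^{O'}/e_r^O$ is a function of $y_s$ divided by a function of $y_r$. Fix a value $a$ of $y_r$. The ratio is constant on $\{y_r=a,\,y_s=b\}$, and by Step 2 it equals one on the rest of $\{y_r=a\}$. Both distributions have total mass one on $\{y_r=a\}$, so the ratio equals one throughout.

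\emph{Step 4: $r$ is a descendant of $s$.} Then $s$ is not a descendant of $r$. By Steps 2 and 3, $e_s$ is unaffected by a change in any cell of $s$ or of $r$. Let $y_s=b$, and define $O''$ as in Step 2. In \eqref{eq:key} for $(O'',O)$ the $s$th term vanishes, so \eqref{eq:three} holds again.

Any two points of the box are joined by changes of single cells, so $e_r^O$ does not depend on $O$. The laws $q^O$ were chosen arbitrarily. Hence any two laws with $\kappa=k$ and different odds have the same $e_r$. Two such laws with equal odds can each be compared with a third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(ii)]
Suppose that an open box is doubly robust. By Proposition~\ref{prop:rigid}, $\log q_r^O-\log q_r^{O^\circ}\in L_r$ for $r\in A$. Since $q_r/q_{r'}=C_r/C_{r'}$, the change in $\log(C_r/C_{r'})$ between any two points of the box lies in $L_r+L_{r'}$, for $r,r'\in A$. This statement no longer involves $\kappa$. Differentiating with respect to $\log O_s(b)$ gives
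\begin{equation}\label{eq:pair}
\I(y_s=b)\{\rho_{rs}-\rho_{r's}\}\in L_r+L_{r'}\qquad\text{for all } r,r',s\in A\text{ and all }b,
\end{equation}
where the shares are evaluated at $z_t=O_t(y_t)$.

Condition \eqref{eq:pair} is a finite set of rational equations in the array of all odds. If one of them is not an identity, its numerator is a nonzero polynomial. For almost every value of the odds outside $A$, that polynomial remains nonzero as a function of the odds in $A$, and then it vanishes on no open box. It therefore suffices to show that (G) holds if \eqref{eq:pair} holds for all positive odds.

We use the following fact:
\begin{equation}\label{eq:fact}
\text{if } r\not\ge s\text{ and }r'\not\ge s,\text{ then }\I(y_s=b)\notin L_r+L_{r'}.
\end{equation}
To see it, choose a coordinate $j$ recorded by $s$ but not by $r$, and a coordinate $j'$ recorded by $s$ but not by $r'$. Take a difference in each of these coordinates, between its value in $b$ and some other value; take a single difference if $j=j'$. This operation annihilates $L_r+L_{r'}$ but not the indicator.

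Let $s\in A$. If $s$ has no descendant in $A$, all the shares in (G) are zero. Otherwise let $t\in A$ be any descendant. Since $L_t\subset L_s$, applying \eqref{eq:pair} to the pair $(t,s)$ shows that $\rho_{ts}$ is a function of $y_s$, for all odds. If $v\in\D^*$ and $v\not\le s$, there are points $y,y'$ with $y_s=y'_s$ and $y_v\ne y'_v$. Taking $O_v$ arbitrary and all other odds constant shows that $\rho_{ts}$ does not involve $z_v$.

Now let $r\in A$ with $r\not\ge s$. Either $r$ is a descendant of $s$ or $\rho_{rs}=0$, and in both cases $\rho_{rs}$ is a function of $y_s$. The function in \eqref{eq:pair} for the pair $(r,t)$ is thus a constant multiple of $\I(y_s=b)$. By \eqref{eq:fact}, the constant is zero. Hence $\rho_{rs}=\rho_{ts}$, which proves (G).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(i)]
Call $s\in A$ \emph{active} if it has a descendant in $A$. For active $s$ we have $\rho_s>0$, so every $r\in A$ either satisfies $r\ge s$ or is a descendant of $s$. The active patterns therefore form a chain. Let $r^*\in A$ be a descendant of the smallest active pattern, or any member of $A$ if none is active. Then
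\[
\partial\log C_{P_{r^*}}/\partial\log z_s=\rho_s,\qquad s\in A .
\]
For active $s$ this follows from $r^*<s$ and (G). For inactive $s$ both sides are zero.

Let $r,s\in A$. The derivative of $\log(C_r/C_{P_{r^*}})$ with respect to $\log z_s$ is $\rho_{rs}-\rho_s$. It vanishes if $s\not\le r$. If $s\le r$, it equals $\I(r=s)-\rho_s$ and involves only variables $z_t$ with $t\le r$. Integrating from the point where $z_s=1$ for all $s\in A$, we find that
\[
C_r/C_{P_{r^*}}=\gamma_r\times\{\text{a function of the } z_t\text{ with }t\le r\},
\]
where $\gamma_r$ involves only variables outside $A$. After the odds are substituted, $\gamma_r$ is a known function of $y$ and the second factor is a function of $y_r$. Let $\kappa$ be the density proportional to $q_{P_{r^*}}$. Then $e_r$ is the conditional of $\kappa\gamma_r$ given $y_r$, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
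(i) A ladder is doubly robust with $\kappa=\mu$, by \eqref{eq:common} and Proposition~\ref{prop:rigid}. Conversely, if some open box is doubly robust, Theorem~\ref{thm:sets}(ii) shows that (G) holds for $A=\D^*$. As in the preceding proof, the incomplete patterns with children form a chain $s_1>\cdots>s_J$, and every pattern either is at least $s_j$ or is a descendant of $s_j$. With $s_0=\one$, this gives condition (i) of Definition~\ref{def:ladder}.

Let $r$ be in layer $j$. Its parents have children and exceed $r$, so they lie in $\{s_0,\ldots,s_j\}$. In particular $P_r=\{\one\}$ if $j=0$. Let $j\ge1$. The last edge of a path from $s_j$ to $r$ starts at a parent that is at most $s_j$. Hence $P_r=\{s_j\}\cup Q_r$ with $Q_r\subset\{s_0,\ldots,s_{j-1}\}$, and
\[
\frac1{\rho_{rs_j}}=1+\frac1{z_{s_j}}\cdot\frac{C_{Q_r}}{C_{P_{s_j}}}.
\]
The last ratio involves only $z_{s_1},\ldots,z_{s_{j-1}}$, and (G) excludes all of these variables. The ratio is therefore a constant, and by (G) it is the same for all $r$ in the layer. The polynomials $C_{s_0},\ldots,C_{s_{j-1}}$ are linearly independent, because each one after the first contains a new variable. So either $Q_r=\emptyset$ throughout the layer or $Q_r=P_{s_j}$ throughout the layer. Since $s_j$ lies in layer $j-1$, conditions (ii) and (iii) of Definition~\ref{def:ladder} follow by induction.

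(ii) Suppose that the model is doubly robust with $\kappa=f$. By part (i), the graph is a ladder. By Proposition~\ref{prop:rigid}, changes in $\log\pi_r=\log C_r-\log C_\D$ lie in $L_r$. Put $\sigma_s=\partial\log C_\D/\partial\log z_s$, which lies strictly between zero and one. Differentiation gives
\[
\I(y_s=b)(\rho_{rs}-\sigma_s)\in L_r,\qquad r,s\in\D^*.
\]
If $r\not\ge s$, an element of $L_r$ that vanishes outside $\{y_s=b\}$ is zero. Hence $0<\rho_{rs}<1$ whenever $r\not\ge s$. The lower bound shows that $\D$ is a chain in which every pattern except the smallest has a child. The upper bound excludes $B_j=\{s_j\}$ for $j\ge1$. Thus every pattern has all larger patterns as parents.

Conversely, for that graph $f=q_{B_J}(1+O_t)$, where $t$ is the smallest pattern. By \eqref{eq:common}, $e_r(y)=f(y\mid y_r)$ for all $r\in\D^*$, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\section{Proofs for Other Saturated Models}\label{app:other}

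\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(i) The law with outcome value $k$ and mechanism $\pi^\phi$ is proportional to $k\ell^\phi$, so $\kappa$ is an outcome parameter. Fix $k$ and $\phi^\circ$, and put $f^\circ=k\ell_\D^{\phi^\circ}$. Let $V$ be the range of the derivative of $(f,\phi)\mapsto f\pi^\phi$ at $(f^\circ,\phi^\circ)$. By regular saturation, this derivative is injective and $\obs$ is injective on $V$.

The space $V$ contains $W=\{g\pi^{\phi^\circ}:g\in\R^\Omega\}$, and in particular $k\ell^{\phi^\circ}$. It also contains the $N$ partial derivatives of $k\ell^\phi=(k\ell^\phi_\D)\pi^\phi$ at $\phi^\circ$. Modulo $W$ these equal $f^\circ\,\partial\pi^\phi/\partial\phi_j$, and are therefore linearly independent modulo $W$. Together with $k\ell^{\phi^\circ}$, they span the $(N+1)$-dimensional space $k\mathcal L$. Thus $W+k\mathcal L\subset V$. Since $\obs$ is injective on $V$, the linear functional $v\mapsto\sum_{y,r}h(y,r)v_r(y)$ on $V$ can be written as $\sum_zU(z)(\obs v)(z)$. This $U$ satisfies \eqref{eq:dr}.

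(ii) Fix a value $k$, and let $S$ be the linear span of the laws with $\kappa=k$. Apply \eqref{eq:dr} to the indicators of all points $(y,r)$. For each $\phi$ this gives a linear map $T_\phi$ such that
\begin{equation}\label{eq:left}
T_\phi\obs v=v\qquad\text{if $v\in S$, or if $v=g\pi^\phi$ for some $g$.}
\end{equation}
Let $S_0$ be the set of $v\in S$ for which $\obs v$ lies in the open set in the definition of regular saturation. Then $S_0$ is an open cone in $S$. For $v\in S_0$ there is a unique pair $(f,\phi)$, depending smoothly on $v$, with $\obs v=\obs(f\pi^\phi)$. Applying $T_\phi$ to both sides and using \eqref{eq:left} gives $v=f\pi^\phi$. So every $v\in S_0$ is positive, and its normalization $v_r/v_\D$ is the mechanism with parameter $\phi=\phi(v)$.

The smooth map $v\mapsto\phi(v)$ is onto $\Phi$, by variation independence. By Sard's theorem \cite{milnor1965}, the critical values of a smooth map between open subsets of Euclidean spaces have measure zero. For almost every $\phi^\circ$ there is thus $v^\circ\in S_0$ with $\phi(v^\circ)=\phi^\circ$ at which the derivative has rank $N$. The kernel of this derivative contains $v^\circ$, because $\phi(cv)=\phi(v)$ for $c>0$. Let $H$ be a complement of the kernel in $S$. By the inverse function theorem, $v\mapsto\phi(v)$ restricted to $v^\circ+H$ has a smooth local inverse $\phi\mapsto\ell^\phi$. Its values lie in $\mathcal L=H\oplus\R v^\circ$, which has dimension $N+1$.
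\end{proof}

\noindent\emph{The family \eqref{eq:lambda}.} Replacing the constant $1$ by a free scalar gives the space $\mathcal L$. To check regular saturation, write $q=k\ell$, and let $\bar k_r$ be the $y_r$-margin of $k$. For a positive function $g=(g_r)$ of the observed record, the equation $\obs q=g$ is equivalent to
\[
a_r=g_r/\bar k_r\quad(r\in\D^*),\qquad g_\one/k+\sum_{r\in\D^*}\lambda_rg_r/\bar k_r=1.
\]
The last equation is the stationarity condition of
\[
\sum_yg_\one\log k+\sum_{r\in\D^*}\lambda_r\sum_{y_r}g_r\log\bar k_r-\sum_yk .
\]
This function of $k$ has a negative definite Hessian, and it tends to $-\infty$ at infinity and at the boundary of the positive orthant. It has a unique stationary point, which is smooth in $g$ by the implicit function theorem. For MAR, this is the likelihood argument of \cite{gill1997}.

\begin{proof}[Proof of Theorem~\ref{thm:nsc}]
In this proof $C_r$ denotes the right side of \eqref{eq:nsc}, and $U_r(y_r)$ denotes the value of $U$ under pattern $r$. Note that $O_\zero$ and $U_\zero$ are scalars, and that $O_\zero$ enters only $C_\zero$.

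Suppose that an open box is doubly robust. Fix $k$, and for each $O$ choose a law $q^O$ with $\kappa=k$. Let $\nu^O$ be its density of $Y$ given $\Delta=\zero$. Let $U$ correspond to $(k,O^\circ,h)$. Unbiasedness under $O^\circ$ means that
\begin{equation}\label{eq:nsc1}
\sum_{r\in\D}C_r^\circ(y)\{U_r(y_r)-h(y)\}=0\qquad\text{for all }y .
\end{equation}
The bias under $q^O$ is therefore $\sum_r\sum_yq^O_\one(C_r-C_r^\circ)(U_r-h)$. If $O$ differs from $O^\circ$ exactly in $O_\zero$, its vanishing gives $U_\zero=\sum_y\nu^Oh$. The three-point argument in Step 1 of the proof of Proposition~\ref{prop:rigid} then shows that $\nu^O$ does not depend on $O_\zero$.

We have $q_r^O\propto\nu^OO_\zero C_r/C_\zero$. Unbiasedness under an arbitrary $q^O$ thus reads
\begin{equation}\label{eq:nsc2}
O_\zero\Bigl(U_\zero-\sum_y\nu^Oh\Bigr)+\sum_{r\ne\zero}\sum_y\nu^O(y)\{U_r(y_r)-h(y)\}\prod_{t\in\mathcal T_r}\frac1{O_t(y_t)}=0,
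\end{equation}
where $\mathcal T_r=\{t:\zero<t<\one,\ t\not\ge r\}$. This expression is affine in $O_\zero$. Hence $\sum_y\nu^Oh=U_\zero$ for all $O$ and $h$, and $\nu^O=\nu$ is constant.

What remains of \eqref{eq:nsc2} is a polynomial identity in the reciprocals $1/O_t(b)$. Its $r$th term is linear in $1/O_t$ for each $t\in\mathcal T_r$ and involves no other odds. The sets $\mathcal T_r$, $r\ne\zero$, are distinct, so each term vanishes separately. Therefore $\nu(U_r-h)$ is orthogonal to every product of functions of $y_t$, $t\in\mathcal T_r$.

For $r=\one$ these products span all functions, because $p\ge2$. Hence $U_\one=h$. For the pattern $r$ that records only $Y_j$, they span the functions of the other variables $Y_{-j}$. Hence
\begin{equation}\label{eq:nsc3}
\E_\nu\{U_r(Y_j)\mid Y_{-j}\}=\E_\nu\{h(Y)\mid Y_{-j}\}.
\end{equation}
Since $h$ is arbitrary, the linear map $u\mapsto\E_\nu\{u(Y_j)\mid Y_{-j}\}$ is onto. So $|\Omega_j|\ge\prod_{i\ne j}|\Omega_i|$ for every $j$, which is impossible if $p\ge3$.

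If $p=2$, then $|\Omega_1|=|\Omega_2|$ and both maps are bijective. All four components of $U$ are then determined by $\nu$ and $h$, and do not depend on $O^\circ$. Varying $O_\zero^\circ$ in \eqref{eq:nsc1} gives $h(y)=U_\zero$ for all $y$. This fails for nonconstant $h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

If $U$ satisfies \eqref{eq:dr}, it is bounded, and it is unbiased under every member of $\mathcal Q(k,\pi^\circ)$. This proves the first statement. Suppose from now on that no such $U$ exists.

Let $\mathcal K$ be the convex cone generated by the laws with $\kappa=k$, and extend expectations linearly to its span. Let $t_1,\ldots,t_M$ be a basis of the functions $t(Z)$ with $\E(t\mid Y)=0$ under $\pi^\circ$. Define
\[
U^{\rm IPW}=\frac{\I(\Delta=\one)}{\pi_\one^\circ(Y)}\sum_{r}\pi_r^\circ(Y)h(Y,r),\qquad
\beta(q)=\E_q(U^{\rm IPW}-h),\qquad \tau(q)=(\E_qt_i)_{i\le M}.
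\]

\emph{Step 1: $\tau(\mathcal K)$ is a linear space.} A convex cone that differs from its span lies in a half-space of the span. It therefore suffices to show that if a combination $t$ of the $t_i$ has $\E_qt\ge0$ on $\mathcal K$, then $\E_qt=0$ on $\mathcal K$.

In case (a), Lemma~\ref{lem:bias} with $h=0$ writes $t$ in the form \eqref{eq:U}. Move a single coordinate $O_r(b)$, $r\in A$, first above and then below $O_r^\circ(b)$, each time choosing a law with $\kappa=k$. Formula \eqref{eq:bias} shows that $m_r(b)=0$. Hence all terms of \eqref{eq:bias} vanish, for every law in the model.

In case (b), let $f^\phi\pi^\phi$ be the continuous choice, and let $\pi^\circ=\pi^{\phi^\circ}$. The mean of $t$ under this law is
\[
\sum_{y,r}f^\phi(y)\{\pi_r^\phi(y)-\pi_r^\circ(y)\}t(r,y_r)=g^\top(\phi-\phi^\circ)+o(\|\phi-\phi^\circ\|),
\]
where $g$ is the gradient at $\phi^\circ$ with $f^{\phi^\circ}$ held fixed. Nonnegativity forces $g=0$. Then $t$ is orthogonal to the whole range of the derivative of $(f,\phi)\mapsto\obs(f\pi^\phi)$ at $(f^{\phi^\circ},\phi^\circ)$. That derivative is onto, so $t=0$.

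\emph{Step 2: two explanations of one observed law.} If $\beta$ were a linear function of $\tau$ on the span of $\mathcal K$, subtracting the corresponding combination of the $t_i$ from $U^{\rm IPW}$ would give \eqref{eq:dr}. So there are $v_1,v_2\in\mathcal K$ with $\tau(v_1)=\tau(v_2)$ and $\beta(v_1)\ne\beta(v_2)$. By Step 1, some $v\in\mathcal K$ has $\tau(v)=-\tau(v_1)$. Both $v_1+v$ and $v_2+v$ have $\tau=0$, and at least one has $\beta\ne0$. Normalizing it gives a finite mixture
\[
\bar q=\sum_l\alpha_lq^{(l)},\qquad \kappa(q^{(l)})=k,\qquad\tau(\bar q)=0,\qquad\beta(\bar q)\ne0 .
\]
The $t_i$ span the orthogonal complement of $\{\obs(f\pi^\circ):f\in\R^\Omega\}$. Hence $\obs\bar q=\obs q'$ for some $q'=f\pi^\circ$. The complete cases give $f=\bar q_\one/\pi_\one^\circ>0$, and $\obs$ preserves total mass, so $q'$ is a law in the model. Moreover $\E_{q'}h=\E_{q'}U^{\rm IPW}=\E_{\bar q}U^{\rm IPW}$. The means of $h$ under $q'$ and $\bar q$ thus differ by $|\beta(\bar q)|$, which we call $3c$.

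\emph{Step 3: interspersing the components.} Let $Q_0$ have $q^x=q'$ for all $x$. Construct a random distribution $Q_1$ by dividing $[0,1]$ into $T$ equal intervals and assigning to each, independently, the law $q^{(l)}$ with probability $\alpha_l$. Both $Q_0$ and every realization of $Q_1$ lie in $\mathcal Q(k,\pi^\circ)$.

Given covariate values in $n$ distinct intervals, the observed records have the same joint law under $Q_0^n$ as under the average of $Q_1^n$. The total variation distance between these two sample laws is therefore at most $n^2/T$. By Chebyshev's inequality, $|\zeta(Q_1)-\E_{\bar q}h|<c$ with probability $1-O(1/T)$.

Let $F$ be the event $\{|\hat\zeta-\E_{q'}h|<c\}$. If $Q_0^n(F)\le1/2$, the bound holds at $Q_0$. Otherwise the average of $Q_1^n(F)$ is at least $1/2-n^2/T$. On $F$ we have $|\hat\zeta-\zeta(Q_1)|\ge c$ whenever $|\zeta(Q_1)-\E_{\bar q}h|<c$. The supremum in the theorem is thus at least $1/2-n^2/T-O(1/T)$. Letting $T\to\infty$ completes the proof. \qed

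\end{document}
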